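# Tight Precision Bounds for Symmetric ReLU Networks via Barycentric Subdivision

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rueß et al. (2026) found two-hidden-layer ReLU networks for $\max_n(x)=\max\{x_1,\dots,x_n\}$, $n\le 12$, by averaging over all $n!$ permutations. Two hidden layers are now known to suffice for every $n$. We determine what permutation symmetry costs in the precision of the weights. In a symmetric network for $\max_n$, of any depth and width, every prime $p\le n$ divides the common denominator of the weights. Conversely, the denominator $\operatorname{lcm}(1,\dots,n)$ suffices with two hidden layers. The optimal denominator is therefore $e^{n+o(n)}$ at every depth from two on. In particular, no symmetric network with decimal weights computes $\max_3$. More generally, for every permutation group and every ring of weights, we characterize the functions computed by symmetric networks. The upper bounds replace averaging by a division-free symmetrization based on barycentric subdivision.

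## 1 Introduction

We ask which weights a ReLU network needs if it is to compute a symmetric function exactly and be symmetric itself. A network with $\ell$ hidden layers is a composition
$$
T_{\ell+1}\circ\operatorname{ReLU}\circ\cdots\circ\operatorname{ReLU}\circ\,T_1\colon\ \mathbb R^n\to\mathbb R
$$
with affine maps $T_i$. Its *weights* are the entries of the linear parts of the $T_i$. Biases may be arbitrary real numbers. The resulting function is continuous and piecewise linear (CPWL).

Let $G\le S_n$ act by permuting the inputs. The network is *$G$-symmetric* if $G$ also acts by permutations on each hidden layer, and trivially on the output, so that every $T_i$ is equivariant. For $G=S_n$ we say *symmetric*. Examples include Deep Sets (Zaheer et al., 2017) and invariant tensor networks (Maron et al., 2019) with sum aggregation.

Over $\mathbb Q$, any network for a symmetric function can be made symmetric by averaging its $n!$ permuted copies. This step, the Reynolds operator, underlies the search of Rueß et al. (2026). We show how far the division by $n!$ can be reduced, and that additional layers cannot remove it.

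### 1.1 Depth and precision of maximum representations

A binary tree computes $\max_n$ with integer weights and $\lceil\log_2 n\rceil$ hidden layers (Arora et al., 2018), which is optimal for integer weights (Haase et al., 2023). With rational weights, two hidden layers were shown to suffice for $n\le5$ by Bakaev et al. (2026) and for $n\le 12$ by Rueß et al. (2026). Brunck et al. (2026), Zimmermann (2026), and Tallavarjula and Rastegar (2026) then proved this for all $n$. One hidden layer is insufficient for $n\ge3$ (Mukherjee and Basu, 2017), so the depth question is settled.

Shallow networks need denominators. Averkov et al. (2025) proved that, with $\ell$ hidden layers, every prime $p$ with $p^\ell<n$ must divide a denominator. Rueß et al. used this to separate rational from decimal weights at two hidden layers. The bound weakens as $\ell$ grows and disappears at logarithmic depth. In the other direction, Brunck et al. obtain $\operatorname{poly}(n)$ bits of precision, and their combinatorial proof divides by $n!$. Cheng (2026) studies integral multipliers for two-hidden-layer maxima.

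Symmetry is a familiar restriction in lower bounds on circuit size (Dawar and Wilsenach, 2020). We are not aware of earlier work on its effect on the denominators of ReLU networks.

### 1.2 Main results

Write
$$
\Lambda_n:=\operatorname{lcm}(1,\dots,n)=\prod_{p\le n}p^{k_p},\qquad k_p:=\lfloor\log_p n\rfloor ,
$$
where $p$ runs over primes. By the prime number theorem, both $\Lambda_n$ and $\prod_{p\le n}p$ are $e^{n+o(n)}$.

**Theorem 1.1.** *Let $n\ge2$.*

1. *If a symmetric network of any depth computes $\max_n$ with weights in $\frac1D\mathbb Z$, then every prime $p\le n$ divides $D$.*
2. *Some symmetric network with two hidden layers computes $\max_n$ with weights in $\frac1{\Lambda_n}\mathbb Z$.*

*Hence the least common denominator is $e^{n+o(n)}$, uniformly over all depths $\ell\ge2$.*

| | Earlier bound | This paper |
|---|---|---|
| Upper bound, two hidden layers | $\operatorname{poly}(n)$ (Brunck et al., with averaging) | $n+o(n)$ |
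| Lower bound, fixed depth $\ell$ | $\Omega(n^{1/\ell})$ (Averkov et al.) | $n-o(n)$ |
| Lower bound, unrestricted depth | none | $n-o(n)$ |

*Table 1: Bounds on $\ln D$ for symmetric networks computing $\max_n$. The bound of Averkov et al. also holds without symmetry.*

For a fixed ring of weights, symmetric networks have no trade-off between depth and precision.

**Corollary 1.2.** *Let $R\subseteq\mathbb R$ be a subring and $n\ge2$. If $1/p\in R$ for all primes $p\le n$, then $\max_n$ has a symmetric network with weights in $R$ and two hidden layers. Otherwise it has no symmetric network with weights in $R$.*

Thus decimal or floating-point weights already fail for $\max_3$. Without symmetry, integer weights and two hidden layers suffice for this function.

A finer measure collects all denominators into one factor. Symmetric networks can be added by placing them side by side. The integers $c$ for which $c\cdot\max_n$ has a symmetric network with integer weights and $\ell$ hidden layers therefore form an ideal. Let $c_\ell(n)\ge 0$ be its generator.

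**Theorem 1.3.** *For $n,\ell\ge2$,*
$$
\Lambda_n\ \Big|\ c_\ell(n)\ \Big|\ \Lambda_n\prod_{p:\ k_p\ge 2^{\ell-2}}p^{k_p}.
$$
*In particular, $c_2(n)$ divides $\Lambda_n^2$, $c_3(n)=e^{n+o(n)}$, and $c_\ell(n)=\Lambda_n$ whenever $\ell>2+\log_2\log_2 n$.*

The obstruction behind these lower bounds is the only one, for all functions and all permutation groups. If $H\le G$ has orbits $O_1,\dots,O_m$ on $[n]=\{1,\dots,n\}$, define
$$
f_H(y_1,\dots,y_m):=f\Big(\sum_{i=1}^m \frac{y_i}{|O_i|}\,\mathbf 1_{O_i}\Big).
$$
This is $f$ on the $H$-invariant inputs, written as a function of the orbit sums.

**Theorem 1.4.** *Let $G\le S_n$, let $R\subseteq\mathbb R$ be a subring, and let $f\colon\mathbb R^n\to\mathbb R$ be a $G$-invariant CPWL function. The following are equivalent.*

- *(a) Some $G$-symmetric network with weights in $R$ computes $f$.*
- *(b) For every subgroup $H\le G$, the gradient of every affine piece of $f_H$ has entries in $R$.*
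- *(c) Some $G$-symmetric network with weights in $R$ and $\lceil\log_2(n+1)\rceil$ hidden layers computes $f$.*

*If these conditions hold, then $\Lambda_{n+1}f$ has such a network with two hidden layers.*

The partial derivatives of $f_H$ are means of partial derivatives of $f$ over orbits. So if $f$ is invariant and has gradients in $R^n$, then $\Lambda_nf$ satisfies (b). The factor $|G|$ in the Reynolds operator can thus be replaced by $\Lambda_n$, and for $G=S_n$ by nothing smaller.

As an example, let $x_{(1)}\ge\dots\ge x_{(n)}$ be the sorted inputs. For $G=S_n$, the function $\sum_i a_ix_{(i)}$ satisfies (b) exactly when every block of consecutive coefficients has its mean in $R$.

### 1.3 Idea of the proofs

On an $H$-invariant input, all neurons in one $H$-orbit agree. The network then acts on orbit sums without any division. To recover the common value of $p$ tied inputs from their sum, it must be able to divide by $p$. This gives the lower bounds (Section 2).

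The upper bounds have two ingredients. Section 3 gives an integer two-hidden-layer network for $\Lambda_m\max_m$, with no symmetry requirement. Section 4 writes a convex function as a signed sum of minima, one for each simplex of a barycentric subdivision. A symmetry that preserves such a simplex fixes each of its vertices. Each minimum can therefore be computed by an arbitrary network, and the sum is still a symmetric network.

We freely add hidden layers using $y=\operatorname{ReLU}(y)-\operatorname{ReLU}(-y)$. This preserves symmetry and the ring of weights.

## 2 Reduction to orbit sums

The following is the network version of the usual quotient of a matrix by an orbit partition.

**Proposition 2.1.** *Suppose a $G$-symmetric network with weights in $R$ computes $f$, and let $H\le G$. Then $f_H$ is computed by a network with weights in $R$. In particular, its gradients have entries in $R$.*

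*Proof.* Let the input be $H$-invariant. By equivariance, in each layer both the pre-activations and the outputs $a_v$ are constant on $H$-orbits of neurons. For an orbit $\Omega$, put $a_\Omega:=\sum_{v\in\Omega}a_v$.

Let $w_{vu}$ be the weight from $u$ to $v$, and let $\Omega'$ be an orbit in the preceding layer. The number
$$
w_{\Omega\Omega'}:=\sum_{v\in\Omega}w_{vu}\in R
$$
is the same for all $u\in\Omega'$. Hence the pre-activations in $\Omega$ sum to $\sum_{\Omega'}w_{\Omega\Omega'}a_{\Omega'}+b_\Omega$, where $b_\Omega$ is the sum of their biases. Since these pre-activations are equal, ReLU commutes with their sum:
$$
a_\Omega=\operatorname{ReLU}\Big(\sum_{\Omega'}w_{\Omega\Omega'}a_{\Omega'}+b_\Omega\Big).
$$
The output neuron is an orbit by itself and satisfies the same formula without ReLU. The orbit sums of the input layer are $y_1,\dots,y_m$. This describes a network for $f_H$ with weights in $R$. ∎

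**Corollary 2.2.** *If a symmetric network with weights in $R$ computes $c\cdot\max_n$, then $c/s\in R$ for $s=1,\dots,n$.*

*Proof.* If $H$ is generated by an $s$-cycle, then $f_H(y)=c\cdot\max\{y_1/s,y_2,\dots,y_{n-s+1}\}$. ∎

## 3 An integral two-hidden-layer identity

Call a function *pairwise* if it is an integer linear combination of the functions $x_a$ and $\max\{x_a,x_b\}$. Such a function has a bias-free integer network with one hidden layer.

**Proposition 3.1.** *For every $m\ge1$ there are finitely many integers $\lambda_i$ and pairwise functions $g_i$ such that*
$$
\Lambda_m\max\nolimits_m(x)=\frac{\Lambda_m}{m}\sum_{a=1}^m x_a+\sum_i\lambda_i\operatorname{ReLU}(g_i(x)).
$$
*Hence $\Lambda_m\max_m$ and $\Lambda_m\min_m$ have bias-free integer networks with two hidden layers.*

The proof builds a chain for each face of the simplex by filling a cycle. This strategy, and the idea of Lemma 3.3, come from the homological proof of Brunck et al. (2026). Their induction removes an obstruction by a division in each dimension. We choose the vertex data so that no obstruction arises. Proposition 3.1 is only an ingredient here, and we claim no priority for multiplier bounds without symmetry; compare Cheng (2026).

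### 3.1 The vertex data

Let $\mathcal P:=\mathbb Z[z_1^{\pm1},\dots,z_m^{\pm1}]$ and $z^S:=\prod_{a\in S}z_a$. Define
$$
F(t):=\sum_{\emptyset\ne S\subseteq[m]}(-1)^{|S|-1}\frac{\Lambda_m}{|S|}\left(\frac{t^{|S|}}{z^S}+\frac{z^S}{t^{|S|}}\right)\in\mathcal P[t^{\pm1}].
\tag{1}
$$

For nonempty $W\subseteq[m]$ and $\varphi\in\mathcal P$, let $\operatorname{ord}_W\varphi$ be the order to which $\varphi$ vanishes where the $z_a$, $a\in W$, coincide. Explicitly, fix $r\in W$ and multiply $\varphi$ by a monomial to obtain a polynomial. Expand it in $z_r$, the $z_a$ with $a\notin W$, and the differences $z_a-z_r$ with $a\in W\setminus\{r\}$. Then $\operatorname{ord}_W\varphi$ is the least total degree in the differences, with $\operatorname{ord}_W0=\infty$. The order is additive on products. It does not decrease under a substitution $z_a\mapsto z_r$ with $a,r\in W$.

**Lemma 3.2.** *If $u,v\in W$, then $\operatorname{ord}_W\big(F(z_u)-F(z_v)\big)\ge|W|$.*

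*Proof.* Differentiating (1) gives
$$
tF'(t)=\Lambda_m\Big(\prod_{a=1}^m(1-z_a/t)-\prod_{a=1}^m(1-t/z_a)\Big),
$$
so $F'$ is divisible by $\prod_a(t-z_a)$. Let the variables range over a compact set of positive reals, with those indexed by $W$ within $\varepsilon$ of each other. Then $\int_{z_v}^{z_u}F'(t)\,dt=O(\varepsilon^{|W|+1})$. ∎

### 3.2 Filling cycles over the integers

We use a Koszul complex. Let $C$ be the exterior algebra over $\mathcal P$ with one generator $e_{ab}=-e_{ba}$ for each pair of distinct $a,b\in[m]$. Let $\partial$ be the $\mathcal P$-linear antiderivation with $\partial e_{ab}=z_b-z_a$. For $U\subseteq[m]$, let $C(U)$ be the $\mathcal P$-subalgebra generated by the $e_{ab}$ with $a,b\in U$. The order of an element of $C$ is the least order of its coefficients.

**Lemma 3.3.** *Let $\eta\in C(U)$ have exterior degree $q-1$, with $\partial\eta=0$ and $\operatorname{ord}_U\eta\ge1$. Then $\eta=\partial\xi$ for some $\xi\in C(U)$ of degree $q$ such that $\operatorname{ord}_W\xi\ge\operatorname{ord}_W\eta-1$ for every $W\supseteq U$.*

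*Proof.* Fix $r\in U$. As generators of $C(U)$, use $e_a:=e_{ra}$ and $e_{ab}+e_a-e_b$, for $a,b\in U\setminus\{r\}$ with $a<b$ in the second family. This change of basis is invertible over $\mathbb Z$, so it preserves orders. The generators in the second family are annihilated by $\partial$.

Pick $a\in U\setminus\{r\}$ and write $\eta=\alpha+e_a\wedge\beta$, where $\alpha$ and $\beta$ do not involve $e_a$. From $\partial\eta=0$ we get $\partial\alpha=-(z_a-z_r)\beta$. Let $\bar\alpha$ be obtained from $\alpha$ by substituting $z_r$ for $z_a$. On elements not involving $e_a$, this substitution commutes with $\partial$, so $\partial\bar\alpha=0$. Therefore
$$
\xi_a:=e_a\wedge\frac{\alpha-\bar\alpha}{z_a-z_r}\in C(U)
\qquad\text{satisfies}\qquad
\partial\xi_a=\eta-\bar\alpha .
$$
For every $W\supseteq U$ we have $\operatorname{ord}_W\bar\alpha\ge\operatorname{ord}_W\eta$ and $\operatorname{ord}_W\xi_a\ge\operatorname{ord}_W\eta-1$.

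Replace $\eta$ by the cycle $\bar\alpha$ and repeat with the next element of $U\setminus\{r\}$. The last remainder arises from the original $\eta$ by setting $e_a=0$ and $z_a=z_r$ for all $a\in U\setminus\{r\}$. It is zero because $\operatorname{ord}_U\eta\ge1$. Take $\xi:=\sum_a\xi_a$. ∎

We now construct elements $\xi(u_0,\dots,u_q)\in C(\{u_0,\dots,u_q\})$ of degree $q$, alternating in their distinct arguments. Set $\xi(u):=F(z_u)$. For $q\ge1$ we require
$$
\partial\,\xi(u_0,\dots,u_q)=\sum_{i=0}^q(-1)^i\,\xi(u_0,\dots,\widehat{u_i},\dots,u_q)
\tag{2}
$$
and
$$
\operatorname{ord}_W\xi(u_0,\dots,u_q)\ge|W|-q\qquad\text{for all }W\supseteq\{u_0,\dots,u_q\}.
\tag{3}
$$

Suppose the elements of degree below $q$ have been chosen. The right-hand side of (2) is a cycle: for $q=1$ it has degree zero, and for $q\ge2$ the terms of its boundary cancel in pairs. Its $W$-order is at least $|W|-q+1$, by Lemma 3.2 if $q=1$ and by (3) otherwise. For $W=\{u_0,\dots,u_q\}$ this is positive. Lemma 3.3 therefore supplies an element satisfying (2) and (3). We choose it for $u_0<\dots<u_q$ and extend by alternation.

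### 3.3 From chains to networks

In a rooted tree $T$, write $T(b)$ for the parent of $b$. Call $T$ *compatible* with an ordering of its vertices if every parent precedes its children.

**Lemma 3.4.** *Let $2\le j\le m$. There are elements $c_T\in\mathcal P$, indexed by the trees on $[j]$ rooted at $j$, such that for every ordering $u_0,u_1,\dots,u_{j-1}$ of $[j]$ with $u_0=j$,*
$$
F(z_{u_0})-F(z_{u_1})=\sum_{T\text{ compatible}}c_T\prod_{b<j}(z_{T(b)}-z_b).
$$

*Proof.* Let $c_T$ be the coefficient of $e_{T(u_1)u_1}\wedge\dots\wedge e_{T(u_{j-1})u_{j-1}}$ in $\xi(u_0,\dots,u_{j-1})$. Both expressions alternate in $u_1,\dots,u_{j-1}$, so $c_T$ does not depend on the ordering.

Fix the ordering. For $k\ge1$, let $\iota_k$ be the $\mathcal P$-linear antiderivation that sends $e_{u_iu_k}$ to $z_{u_k}-z_{u_i}$ for $i<k$ and annihilates the other generators. These maps anticommute and square to zero. On $C(\{u_0,\dots,u_q\})$ we have $\partial=\iota_1+\dots+\iota_q$. Put
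$$
V_q:=\iota_q\cdots\iota_1\,\xi(u_0,\dots,u_q).
$$
Then $V_1=F(z_{u_1})-F(z_{u_0})$, and for $q\ge2$,
$$
V_q=(-1)^{q-1}\iota_{q-1}\cdots\iota_1\,\partial\,\xi(u_0,\dots,u_q).
$$
In (2), the term omitting $u_0$ is annihilated by $\iota_1$. For $1\le i<q$, the term omitting $u_i$ is annihilated by $\iota_i$. Only the last term survives, so $V_q=-V_{q-1}$. Consequently,
$$
V_{j-1}=(-1)^{j-1}\big(F(z_{u_0})-F(z_{u_1})\big).
$$

On the other hand, a product of $j-1$ generators survives $\iota_{j-1}\cdots\iota_1$ exactly when, for each $k\ge1$, it has one edge with later endpoint $u_k$. These edge sets are the compatible trees. Thus $V_{j-1}=\sum_{T\text{ compatible}}c_T\prod_{b<j}(z_b-z_{T(b)})$, and the claim follows. ∎

*Proof of Proposition 3.1.* Let $\pi=(\pi_1,\dots,\pi_m)$ be an ordering of $[m]$. On the cone $x_{\pi_1}\ge\dots\ge x_{\pi_m}$, a pairwise function $g$ equals $d^\top x$ for some $d\in\mathbb Z^m$. Write $[g]_\pi:=z^d$. Then $[g+g']_\pi=[g]_\pi[g']_\pi$, and
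$$
\beta_{ab}(\pi):=[\max\{x_a,x_b\}]_\pi-[x_b]_\pi=
\begin{cases}z_a-z_b,&a\text{ precedes }b,\\0,&\text{otherwise.}\end{cases}
$$
We claim that, with $T$ ranging over the trees on $[j]$ rooted at $j$,
$$
F(z_{\pi_1})=F(z_1)+\sum_{j=2}^m\sum_{T}c_T\prod_{b<j}\beta_{T(b)b}(\pi).
\tag{4}
$$
Let $v_j$ be the first element of $[j]$ in $\pi$. If $v_j=j$, the $j$th summand is $F(z_{v_j})-F(z_{v_{j-1}})$ by Lemma 3.4. If $v_j\ne j$, no tree is compatible and $v_j=v_{j-1}$, so the same formula holds. The sum telescopes, which proves (4).

Each $c_T$ is an integer combination of monomials $z^d=[d^\top x]_\pi$. Expanding (4) therefore gives
$$
F(z_{\pi_1})=\sum_i\lambda_i[g_i]_\pi ,
$$
where the integers $\lambda_i$ and pairwise functions $g_i$ do not depend on $\pi$.

Given $x$, choose $\pi$ so that $x$ lies in its cone. Apply the additive map $\mathcal P\to\mathbb R$ defined by $z^d\mapsto\operatorname{ReLU}(d^\top x)$. The right-hand side becomes $\sum_i\lambda_i\operatorname{ReLU}(g_i(x))$. Let $\mu_S(x)$ denote the mean of the coordinates in $S$. Since $x_{\pi_1}\ge\mu_S(x)$, formula (1) shows that the left-hand side becomes
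$$
\Lambda_m\sum_{S\ne\emptyset}(-1)^{|S|-1}\big(x_{\pi_1}-\mu_S(x)\big)=\Lambda_m\big(\max\nolimits_m(x)-\mu_{[m]}(x)\big).
$$
For the last equality, note that $\sum_{S\ne\emptyset}(-1)^{|S|-1}=1$. The linear form $\sum_{S\neq\emptyset}(-1)^{|S|-1}\mu_S$ is symmetric with coefficient sum $1$, so it equals $\mu_{[m]}$. ∎

## 4 Symmetrization without averaging

### 4.1 The barycentric formula

Let $f\colon\mathbb R^n\to\mathbb R$ be convex and CPWL. We use standard polyhedral duality. The subdifferentials of $f$ are the cells, of all dimensions, of a subdivision of the convex hull $P$ of its gradients. The convex conjugate $f^*$ is affine on each cell, and
$$
f(x)=\max_{w\in P}\big(w^\top x-f^*(w)\big).
$$

**Lemma 4.1.** *Choose a point $w_Q$ in each nonempty cell $Q$, and set $L_Q(x):=w_Q^\top x-f^*(w_Q)$. Then*
$$
f=\sum_{Q_0\subsetneq\dots\subsetneq Q_q}(-1)^q\min\{L_{Q_0},\dots,L_{Q_q}\},
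\tag{5}
$$
*where the sum is over all nonempty chains of nonempty cells.*

*Proof.* The right-hand side is continuous in the points $w_Q$, so we may assume that each lies in the relative interior of its cell. The chains are then the simplices of a barycentric triangulation of $P$.

Fix $x$. The function $\varphi(w):=w^\top x-f^*(w)$ is concave on $P$ and affine on each simplex. For $t\in\mathbb R$, let $K_t$ be the subcomplex of simplices all of whose vertices satisfy $\varphi>t$. The convex set $\{w\in P:\varphi(w)>t\}$ deformation retracts onto $K_t$: in each simplex, shrink the barycentric coordinates of the other vertices to zero and renormalize. This motion does not decrease $\varphi$.

So $K_t$ has Euler characteristic $1$ if $t<f(x)$, and it is empty otherwise. That is,
$$
\sum_{Q_0\subsetneq\dots\subsetneq Q_q}(-1)^q\,\mathbf 1\big[\min\nolimits_iL_{Q_i}(x)>t\big]=\mathbf 1[f(x)>t].
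$$
Integrate over $t\ge t_0$, where $t_0$ is smaller than all $L_Q(x)$. The terms in $t_0$ cancel, because the identity at $t=t_0$ says that the signs sum to $1$. ∎

Barycentric subdivision is the classical way to make stabilizers fix simplices pointwise (Bredon, 1972, Chapter III). For networks it has the following consequence.

**Lemma 4.2.** *Suppose $f$ is $G$-invariant and $w_{\sigma Q}=\sigma w_Q$ for all $\sigma\in G$. For each $G$-orbit of chains $Q_0\subsetneq\dots\subsetneq Q_q$, fix any network with $q+1$ inputs and $\ell$ hidden layers. For every chain, feed $(L_{Q_0},\dots,L_{Q_q})$ into a copy of its network, and add the outputs with signs $(-1)^q$. The result is a $G$-symmetric network with $\ell$ hidden layers.*

*Proof.* Absorb the affine functions $L_Q$ into the first layer. Let $\sigma$ send each neuron in the copy for a chain to the same neuron in the copy for its image. The map $\sigma$ preserves the order within a chain, and $L_{\sigma Q}(\sigma x)=L_Q(x)$. Hence the first layer is equivariant. The later layers are equivariant because copies in one orbit are identical and have the same sign. ∎

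### 4.2 The maximum

For $f=\max_n$, the cells are the faces of the standard simplex. Choosing their centroids in (5) gives
$$
\max\nolimits_n=\sum_{\emptyset\ne S_0\subsetneq\dots\subsetneq S_q\subseteq[n]}(-1)^q\min\{\mu_{S_0},\dots,\mu_{S_q}\}.
\tag{6}
$$
Each chain has at most $n$ members, and each form $\Lambda_n\mu_S$ has integer coefficients.

*Proof of Theorem 1.3.* Corollary 2.2 with $R=\mathbb Z$ gives $\Lambda_n\mid c_\ell(n)$.

For each chain, Proposition 3.1 gives a bias-free integer network with two hidden layers for $\Lambda_n\min_i(\Lambda_n\mu_{S_i})$. By (6) and Lemma 4.2, these form a symmetric network for $\Lambda_n^2\max_n$. Thus $c_\ell(n)\mid\Lambda_n^2$.

Now let $p\le n$ be a prime with $k:=k_p<2^{\ell-2}$, and put $M:=\Lambda_n/p^k$. Split each chain into groups $0,\dots,k$, placing $S$ in group $j$ if $p^j$ is the largest power of $p$ dividing $\Lambda_n/|S|$.

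The sizes of the sets in group $j$ are distinct multiples of $p^{k-j}$, all below $p^{k+1}$. A nonempty group $j$ therefore has $m<p^{j+1}$ members. Since also $m\le n$, the number $\Lambda_m$ divides $p^jM$. The forms $\Lambda_n\mu_S/p^j$ in this group have integer coefficients. By Proposition 3.1,
$$
p^jM\min_{S\text{ in group }j}\frac{\Lambda_n\mu_S}{p^j}=M\Lambda_n\min_{S\text{ in group }j}\mu_S
$$
has an integer network with two hidden layers.

A binary tree takes the minimum over the nonempty groups in at most $\lceil\log_2(k+1)\rceil\le\ell-2$ further layers. The construction depends only on the sizes of the sets in the chain, so Lemma 4.2 applies and gives $c_\ell(n)\mid M\Lambda_n$. Since $p\nmid M$, the exponent of $p$ in $c_\ell(n)$ is at most $k_p$. This proves the second divisibility.

For $\ell=3$, the additional product runs over $p\le\sqrt n$ and is at most $n^{\sqrt n}=e^{o(n)}$. If $2^{\ell-2}>\log_2n$, it is empty. ∎

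*Proof of Theorem 1.1 and Corollary 1.2.* By Corollary 2.2, a symmetric network for $\max_n$ with weights in $R$ forces $1/p\in R$ for all $p\le n$. For $R=\mathbb Z[1/D]$ this means $p\mid D$.

Conversely, take the bias-free two-hidden-layer network for $\Lambda_n^2\max_n$ constructed above. Divide its first-layer weights and its output weights by $\Lambda_n$. By positive homogeneity, the result computes $\max_n$. Its weights lie in $\frac1{\Lambda_n}\mathbb Z$, and hence in every subring in which all primes $p\le n$ are invertible. ∎

### 4.3 General invariant functions

*Proof of Theorem 1.4.* Clearly (c) implies (a), and Proposition 2.1 shows that (a) implies (b). Assume (b).

We first reduce to convex $f$. Let $\mathcal L$ be the set of affine pieces of $f$. It is permuted by $G$, and its gradients lie in $R^n$ by (b) for the trivial subgroup. The function
$$
h:=\sum_{L,L'\in\mathcal L}\operatorname{ReLU}(L-L')
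$$
has a $G$-symmetric network with one hidden layer and weights in $R$. By Proposition 2.1 it satisfies (b), and so does $f+h$.

Near a generic point of a facet between pieces $L\ne L'$, the function $f$ equals $\max\{L,L'\}$ or $\min\{L,L'\}$. Adding $\operatorname{ReLU}(L-L')$ makes either one convex. Hence $f+h$ is convex across every facet, and therefore convex. A network for $f+h$ yields one for $f$ by subtracting $h$, so we may assume that $f$ is convex.

Next we choose the points $w_Q$. Let $Q$ be a cell, let $H\le G$ be its stabilizer, and let $O_1,\dots,O_m$ be the orbits of $H$. The points at which $f$ has subdifferential $Q$ form a nonempty convex $H$-invariant set. This set contains an $H$-invariant point $x$. Let $y$ be the vector of orbit sums of $x$, and let $\gamma$ be the gradient of an affine piece of $f_H$ active at $y$. By (b), $\gamma\in R^m$.

The vector $\gamma$ is a subgradient of $f_H$ at $y$. By the chain rule for subdifferentials, some $w\in Q$ has mean $\gamma_i$ on $O_i$ for every $i$. Since $Q$ is convex and $H$-invariant, it contains the $H$-average of $w$, namely
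$$
w_Q:=\sum_{i=1}^m\gamma_i\mathbf 1_{O_i}\in R^n .
$$
Make this choice for one cell in each $G$-orbit, and set $w_{\sigma Q}:=\sigma w_Q$. This is well defined because $H$ fixes $w_Q$.

All the functions $L_Q$ now have gradients in $R^n$, and each chain in (5) has at most $n+1$ members. Computing each minimum by a binary tree and applying Lemma 4.2 proves (c). Computing $\Lambda_{n+1}$ times each minimum by Proposition 3.1 proves the last assertion. ∎

## 5 Conclusion and Open Problems

Restricting to symmetric networks loses no generality over $\mathbb Q$, but over smaller rings it can exclude the maximum at every depth. The loss comes entirely from tied inputs, where a symmetric network has access only to orbit sums. The optimal common denominator for $\max_n$ is $e^{n+o(n)}$, and two hidden layers attain it.

The multiplier $c_\ell(n)$ is not determined exactly at constant depth. For two hidden layers we know only that $\Lambda_n\mid c_2(n)\mid\Lambda_n^2$. Is $c_2(n)=\Lambda_n$?

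Our symmetric network for $\max_n$ compares means of subsets in its first layer, whereas the ansatz of Rueß et al. compares single coordinates. We do not know whether a symmetric two-hidden-layer network of that more restricted form can have denominator $e^{O(n)}$. Our construction also has at least factorial width, and it remains open whether optimal precision is compatible with smaller width.

## References

- R. Arora, A. Basu, P. Mianjy, A. Mukherjee. Understanding deep neural networks with rectified linear units. ICLR, 2018.
- G. Averkov, C. Hojny, M. Merkert. On the expressiveness of rational ReLU neural networks with bounded depth. ICLR, 2025.
- E. Bakaev, F. Brunck, C. Hertrich, J. Stade, A. Yehudayoff. Better neural network expressivity: subdividing the simplex. STOC, 2026.
- G. E. Bredon. *Introduction to Compact Transformation Groups.* Academic Press, 1972.
- F. Brunck, C. Hertrich, K. Rueß, J. Stade, A. Yehudayoff. Two ReLU layers is all you need. arXiv:2610.28587, 2026.
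- P. Cheng. Integral multipliers and arithmetic obstructions for two-hidden-layer ReLU maxima. arXiv:2611.27018, 2026.
- A. Dawar, G. Wilsenach. Symmetric arithmetic circuits. ICALP, 2020.
- C. Haase, C. Hertrich, G. Loho. Lower bounds on the depth of integral ReLU neural networks via lattice polytopes. ICLR, 2023.
- H. Maron, H. Ben-Hamu, N. Shamir, Y. Lipman. Invariant and equivariant graph networks. ICLR, 2019.
- A. Mukherjee, A. Basu. Lower bounds over Boolean inputs for deep neural networks with ReLU gates. arXiv:1711.03073, 2017.
- K. Rueß, G. Averkov, F. Brunck, M. Grillo, C. Hertrich, G. Loho, J. Stade, M. Stargalla, M. Sun, M. Winter. Shallower ReLU network representations via exact linear algebra. arXiv:2607.21651, 2026.
- Tallavarjula and Rastegar. Two hidden layers suffice for exact ReLU representation. Preprint, 2026.
- M. Zaheer, S. Kottur, S. Ravanbakhsh, B. Póczos, R. Salakhutdinov, A. Smola. Deep Sets. NeurIPS, 2017.
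- J. P. Zimmermann. Two hidden layers suffice: the caterpillar net. arXiv:2610.26795, 2026.
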